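\documentclass[12pt,aps,prd,nofootinbib,eqsecnum]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Finite-width corrections that bound their own remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wide neural networks are nearly Gaussian at initialization, and Yaida's recursions give their leading departure from Gaussianity. We give a short and rigorous proof of these recursions, error terms included. The proof carries one expansion for the conditional covariance from layer to layer. Its Taylor remainder is dominated by a polynomial, and the expansion itself shows that this polynomial has small expectation. Wick contractions and preliminary moment, cumulant, or concentration estimates thereby become unnecessary, and the activation function need not be continuous. An appendix extends the result to singular kernels and to a necessary and sufficient moment condition.
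\end{abstract}

\maketitle

\section{Overture}

A grain of pollen in water of uncertain temperature makes Gaussian displacements of uncertain variance. Whatever is non-Gaussian in its motion can be blamed on the temperature. The neurons of a random network are in the same position. Given the layer below, they are independent Gaussians, and all they remember of that layer is one random covariance matrix. At infinite width this matrix freezes, leaving a Gaussian process~\cite{Neal,Lee,Matthews}.

At finite width $n$ the matrix fluctuates. Yaida~\cite{Yaida} found that the effect at order $1/n$ consists of a self-energy and a four-point vertex, that these obey closed recursions in depth, and that all higher cumulants are $O(1/n^2)$. The work in proving this lies in the errors. For a nonsmooth activation, Gaussian averages can be singular where the covariance degenerates, and the random covariance does visit such places.

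Here we let the induction take care of the errors. If the expansion is known for all polynomials of the covariance, then it is known for a polynomial that dominates the Taylor remainder everywhere, singular places included. For that polynomial both main terms vanish, and only $O(1/n^2)$ is left. The rest is a count of repeated indices and the chain rule.

Section~\ref{setup} states the theorem and reviews earlier proofs. Section~\ref{flow} contains the entire proof. Examples follow in Section~\ref{examples}, an application to inference in Section~\ref{bayes}, and closing remarks in Section~\ref{coda}. Appendix~\ref{fine} weakens the hypotheses and is not used in the main text.

\section{Just short of infinity}\label{setup}

\subsection{Networks and their random kernels}

Fix inputs $x_1,\ldots,x_N\in\mathbb{R}^{n_0}$, a depth $L$, an output dimension $n_L$, and a Borel function $\sigma:\mathbb{R}\to\mathbb{R}$. The preactivations of neuron $i$ on input $\alpha$ are
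\begin{equation}
z^{(1)}_{i;\alpha}=b^{(1)}_i+\sum_{j=1}^{n_0}W^{(1)}_{ij}x_{j;\alpha}\,,\qquad
z^{(\ell+1)}_{i;\alpha}=b^{(\ell+1)}_i+\sum_{j=1}^{n_\ell}W^{(\ell+1)}_{ij}\sigma\big(z^{(\ell)}_{j;\alpha}\big)\,.
\end{equation}
All parameters are independent centered Gaussians, $b^{(\ell)}_i$ with variance $C_b^{(\ell)}$ and $W^{(\ell)}_{ij}$ with variance $C_W^{(\ell)}/n_{\ell-1}$. We send $n=\min(n_1,\ldots,n_{L-1})$ to infinity. Constants in $O(\cdot)$ may depend on the fixed data and on the observable, but never on the hidden widths, which need not be comparable.

The letters $\alpha,\beta,\gamma,\delta$ label inputs, and $\mu,\nu,\rho,\tau$ label ordered pairs of inputs. Repeated Greek indices in a product are summed. A \emph{kernel} is a positive semidefinite $N\times N$ matrix $Q$. We write $|Q|$ for the Frobenius norm and $\av{f}_Q$ for the average of $f(z)$ over $z\sim\mathcal{N}(0,Q)$. For the step from layer $\ell$ to layer $\ell+1$, put
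\begin{equation}
\phi_{\alpha\beta}(z)=C_b^{(\ell+1)}+C_W^{(\ell+1)}\sigma(z_\alpha)\sigma(z_\beta)\,,\qquad z\in\mathbb{R}^N,
\end{equation}
suppressing the layer label on $\phi$. Define the kernels
\begin{equation}\label{mean}\tag{MEAN}
\Sigma^{(1)}_{\alpha\beta}=C_b^{(1)}+C_W^{(1)}\frac{x_\alpha\cdot x_\beta}{n_0}\,,\qquad
\Sigma^{(\ell+1)}=\frac{1}{n_\ell}\sum_{j=1}^{n_\ell}\phi\big(z^{(\ell)}_j\big)\,.
\end{equation}
Each neuron is linear in its own Gaussian bias and weights. Hence, \emph{given $\Sigma^{(\ell)}$, the vectors $z^{(\ell)}_j\in\mathbb{R}^N$ are independent with law $\mathcal{N}(0,\Sigma^{(\ell)})$}. This is all we shall use about the network.

\subsection{The claim}

For an invertible kernel $K$ with Gaussian density $p_K$, write $K^{\alpha\beta}$ for the entries of $K^{-1}$ and $z^\alpha=K^{\alpha\beta}z_\beta$. The second and fourth $z$-derivatives of $p_K$, divided by $p_K$, are the Hermite polynomials
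\begin{align}
h^{(\alpha\beta)}&=z^\alpha z^\beta-K^{\alpha\beta}\,,\\
h^{(\alpha\beta)(\gamma\delta)}&=z^\alpha z^\beta z^\gamma z^\delta-\big[z^\alpha z^\beta K^{\gamma\delta}+5\text{ others}\big]+\big[K^{\alpha\beta}K^{\gamma\delta}+2\text{ others}\big]\,.
\end{align}
Starting from $K^{(1)}=\Sigma^{(1)}$, $S^{(1)}=0$, and $V^{(1)}=0$, define the core kernel, four-point vertex, and self-energy by
\begin{align}
K^{(\ell+1)}_\mu&=\av{\phi_\mu}\,,\label{R1}\tag{R1}\\
V^{(\ell+1)}_{\mu\nu}&=\av{\phi_\mu\phi_\nu}-\av{\phi_\mu}\av{\phi_\nu}+\frac{n_\ell}{4n_{\ell-1}}V^{(\ell)}_{\rho\tau}\av{\phi_\mu h^\rho}\av{\phi_\nu h^\tau}\,,\label{R2}\tag{R2}\\
S^{(\ell+1)}_\mu&=\frac{n_\ell}{n_{\ell-1}}\left[\frac12S^{(\ell)}_\rho\av{\phi_\mu h^\rho}+\frac18V^{(\ell)}_{\rho\tau}\av{\phi_\mu h^{\rho\tau}}\right].\label{R3}\tag{R3}
\end{align}
Averages and Hermite polynomials are taken at $K^{(\ell)}$, and for $\ell=1$ the terms containing $h$ are absent. These are the recursions with the same labels in Ref.~\cite{Yaida}. To compare them, note that $C_b$ drops out of (\ref{R2}) and (\ref{R3}) because the $h$'s have mean zero, and that contraction with $V$ groups the six bracketed terms of $h^{\rho\tau}$ as $2+4$ and the last three as $1+2$.

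\begin{theorem}\label{main}
Suppose that $\sigma$ is polynomially bounded and that $K^{(2)},\ldots,K^{(L-1)}$ are invertible. Then, for $1\le\ell\le L$,
\begin{align}
\E\big[z^{(\ell)}_{i_1;\alpha_1}z^{(\ell)}_{i_2;\alpha_2}\big]&=\delta_{i_1i_2}\left[K^{(\ell)}_{\alpha_1\alpha_2}+\frac{S^{(\ell)}_{\alpha_1\alpha_2}}{n_{\ell-1}}+O(n^{-2})\right],\label{KS}\tag{KS}\\
\kappa\big(z^{(\ell)}_{i_1;\alpha_1},\ldots,z^{(\ell)}_{i_4;\alpha_4}\big)&=\frac{1}{n_{\ell-1}}\Big[\delta_{i_1i_2}\delta_{i_3i_4}V^{(\ell)}_{(\alpha_1\alpha_2)(\alpha_3\alpha_4)}+\delta_{i_1i_3}\delta_{i_2i_4}V^{(\ell)}_{(\alpha_1\alpha_3)(\alpha_2\alpha_4)}\nonumber\\
&\qquad\qquad+\delta_{i_1i_4}\delta_{i_2i_3}V^{(\ell)}_{(\alpha_1\alpha_4)(\alpha_2\alpha_3)}\Big]+O(n^{-2})\,,\label{V}\tag{V}
\end{align}
where $\kappa$ is the joint cumulant. Cumulants of odd order vanish, and each cumulant of order six or more is $O(n^{-2})$.
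\end{theorem}

Invertibility is implicit in Ref.~\cite{Yaida}, whose formulae contain the inverse kernels. Polynomial growth is the customary way to make its informal restriction on $\sigma$ precise. Appendix~\ref{fine} drops the first hypothesis and replaces the second by a condition that is also necessary.

\subsection{Related work}

The original argument~\cite{Yaida} expands moments of every order into clusters, rewrites the result as two operator insertions, and reassembles the moments of the next layer. The passage from polynomials to general functions of the preactivations is made there without an estimate of the remainder. The effective-action treatment of Ref.~\cite{RYH} and the diagrams of Ref.~\cite{Banta} streamline the calculation at a physics level of rigor.

Hanin~\cite{Hanin} gave a rigorous treatment based on the conditional covariance (\ref{mean}), and we take that starting point from him; see also Ref.~\cite{LNR}. He first bounds cumulants and centered moments of all orders for averages over a layer, using the law of total cumulance, and then expands. His results go beyond Theorem~\ref{main}, covering input derivatives and the sharp order $n^{1-k}$ of the $2k$-th cumulant, neither of which we address. They require a smooth activation or nondegenerate kernels. His estimates also underlie the Gaussian and Edgeworth approximations of Refs.~\cite{Favaro,Celli}. Closest to us are Nica and Ortmann~\cite{NO}. They obtain the multi-input recursions for nondegenerate kernels from a third-order Taylor expansion in the conditional covariance, importing Hanin's moment bounds to control the errors.

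Our contribution is an induction hypothesis that removes this preliminary stage altogether. The two lemmas are classical in spirit. Lemma~\ref{birthday} is the polynomial case of the delta method for moments~\cite{Cramer}, a relative of Voronovskaya's formula~\cite{Voronovskaya}, and a count of repeated indices also appears in Ref.~\cite{Yaida}. Lemma~\ref{sandwich} borrows Korovkin's device of squeezing a function between polynomials under a positive functional~\cite{Korovkin}.

\section{Kernel flow}\label{flow}

Call a function on kernels \emph{tame at $K$} if it is Borel, is polynomially bounded, and agrees near $K$ with a smooth function. Derivatives on symmetric matrices are normalized by $\mathrm{d}F=\partial_\mu F\,\mathrm{d}Q_\mu$ and $\partial_{(\alpha\beta)}=\partial_{(\beta\alpha)}$. We shall prove by induction that, for every $F$ tame at $K^{(\ell)}$,
\begin{equation}\label{FLOW}\tag{FLOW}
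\E F\big(\Sigma^{(\ell)}\big)=F\big(K^{(\ell)}\big)+\D_\ell F+O(n^{-2})\,,
\end{equation}
where
\begin{equation}
\D_\ell F=\frac{1}{n_{\ell-1}}\left[S^{(\ell)}_\mu\partial_\mu F+\frac12V^{(\ell)}_{\mu\nu}\partial_\mu\partial_\nu F\right]\big(K^{(\ell)}\big)\,.
\end{equation}
Dividing (\ref{R2}) and (\ref{R3}) by $n_\ell$ shows that $V^{(\ell)}/n_{\ell-1}$ and $S^{(\ell)}/n_{\ell-1}$ are fixed linear combinations of $1/n_1,\ldots,1/n_{\ell-1}$. Thus $\D_\ell F=O(n^{-1})$.

Gaussian averages supply the tame functions we need. If $f$ is Borel and polynomially bounded, then so is $Q\mapsto\av{f}_Q=\av{f(Q^{1/2}z)}_I$. This map is smooth near an invertible $K$, because there each $Q$-derivative of the density $p_Q(z)$ is bounded by some $Ce^{-c|z|^2}$. The density obeys the heat equation $\partial_{(\alpha\beta)}p_Q=\frac12\partial_{z_\alpha}\partial_{z_\beta}p_Q$, so at $Q=K$
\begin{equation}\label{heat}\tag{HEAT}
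\partial_\rho\av{f}_Q=\frac12\av{fh^\rho}_K\,,\qquad\partial_\rho\partial_\tau\av{f}_Q=\frac14\av{fh^{\rho\tau}}_K\,.
\end{equation}

\subsection{Birthdays and sandwiches}

\begin{lemma}\label{birthday}
Let $P$ be a polynomial of degree at most $k$, where $k\ge2$. Let $X,X_1,\ldots,X_m$ be i.i.d.\ symmetric matrices with $\E|X|^k<\infty$, mean $M$, and covariances $\Gamma_{\mu\nu}=\mathrm{Cov}(X_\mu,X_\nu)$. Then, with $C_P$ depending only on $P$,
\begin{equation}
\left|\E P\Big(\frac1m\sum_{j=1}^mX_j\Big)-P(M)-\frac{1}{2m}\Gamma_{\mu\nu}\partial_\mu\partial_\nu P(M)\right|\le\frac{C_P}{m^2}\big(1+\E|X|^k\big)\,.
\end{equation}
\end{lemma}

\begin{proof}
By linearity take $P(Q)=Q_{\mu_1}\cdots Q_{\mu_d}$ with $d\le k$. The difference of the first two terms is the average, over all $m^d$ tuples $(j_1,\ldots,j_d)$, of
\[
\E\big[X_{j_1;\mu_1}\cdots X_{j_d;\mu_d}\big]-P(M)\,.
\]
By H\"older's inequality this is at most $2(1+\E|X|^k)$ in absolute value. It vanishes if the $j$'s are distinct. For given $r<s$, the tuples whose only coincidence is $j_r=j_s$ form a fraction $1/m+O(m^{-2})$, and each gives $\Gamma_{\mu_r\mu_s}\prod_{u\ne r,s}M_{\mu_u}$. These values sum over $r<s$ to $\frac12\Gamma_{\mu\nu}\partial_\mu\partial_\nu P(M)$. The remaining tuples have at most $d-2$ distinct entries and form a fraction $O(m^{-2})$.
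\end{proof}

\begin{lemma}\label{sandwich}
If (\ref{FLOW}) holds at layer $\ell$ for all polynomials, then it holds for all $F$ tame at $K=K^{(\ell)}$.
\end{lemma}

\begin{proof}
Let $T$ be the cubic Taylor polynomial of $F$ at $K$. For a large constant $C$ and a large integer $q\ge2$, every kernel $Q$ satisfies
\begin{equation}\tag{SANDWICH}
|F(Q)-T(Q)|\le R(Q)\equiv C\big(|Q-K|^4+|Q-K|^{2q}\big)\,,
\end{equation}
by Taylor's theorem near $K$ and by polynomial growth elsewhere. Now $R$ is a polynomial with $R(K)=\D_\ell R=0$, so (\ref{FLOW}) gives $\E R(\Sigma^{(\ell)})=O(n^{-2})$. It remains to apply (\ref{FLOW}) to $T$, for which $T(K)=F(K)$ and $\D_\ell T=\D_\ell F$.
\end{proof}

\subsection{Climbing one layer}\label{climb}

At the first layer $\Sigma^{(1)}=K^{(1)}$, so (\ref{FLOW}) holds with $\D_1=0$ for every function, tame or not. Assume (\ref{FLOW}) at a layer $\ell<L$. Drop the label $\ell$, mark layer $\ell+1$ by a prime, and set
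\begin{equation}
\Phi(Q)=\av{\phi}_Q\,,\qquad\Gamma_{\mu\nu}(Q)=\av{\phi_\mu\phi_\nu}_Q-\av{\phi_\mu}_Q\av{\phi_\nu}_Q\,.
\end{equation}
By Lemma~\ref{sandwich} we need only treat a polynomial $P$. Given $\Sigma$, the matrix $\Sigma'$ is a mean of $n_\ell$ i.i.d.\ terms, so Lemma~\ref{birthday} yields
\begin{equation}\label{step}\tag{STEP}
\E P(\Sigma')=\E P\big(\Phi(\Sigma)\big)+\frac{1}{2n_\ell}\E\Big[\Gamma_{\mu\nu}(\Sigma)\,(\partial_\mu\partial_\nu P)\big(\Phi(\Sigma)\big)\Big]+O(n^{-2})\,\E\av{1+|\phi|^k}_\Sigma\,.
\end{equation}
The three functions of $\Sigma$ on the right are polynomials in Gaussian averages, so the induction hypothesis applies to each. The third expectation is then $O(1)$, which by Jensen's inequality also shows that $P(\Sigma')$ is integrable. The second is needed only to leading order. Since $\Phi(K)=K'$, we get
\begin{equation}\label{almost}
\E P(\Sigma')=P(K')+\D_\ell(P\circ\Phi)+\frac{1}{2n_\ell}\Gamma_{\mu\nu}(K)\,\partial_\mu\partial_\nu P(K')+O(n^{-2})\,.
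\end{equation}
By the chain rule, the coefficients of $\frac12\partial_\mu\partial_\nu P(K')$ and of $\partial_\mu P(K')$ in (\ref{almost}) are
\begin{equation}\label{chain}\tag{CHAIN}
\frac{\Gamma_{\mu\nu}}{n_\ell}+\frac{V_{\rho\tau}\,\partial_\rho\Phi_\mu\,\partial_\tau\Phi_\nu}{n_{\ell-1}}
\qquad\text{and}\qquad
\frac{S_\rho\,\partial_\rho\Phi_\mu+\frac12V_{\rho\tau}\,\partial_\rho\partial_\tau\Phi_\mu}{n_{\ell-1}}\,,
\end{equation}
evaluated at $K$, with only the $\Gamma$ term present if $\ell=1$. By (\ref{heat}) these are $V'_{\mu\nu}/n_\ell$ and $S'_\mu/n_\ell$, as given by (\ref{R2}) and (\ref{R3}). The two middle terms of (\ref{almost}) thus add up to $\D_{\ell+1}P$, and the induction is complete.

\subsection{Harvest}

Fix a layer and finitely many of its neurons. Introduce formal variables $t_{i;\alpha}$, and put $J_{\alpha\beta}=\frac12\sum_it_{i;\alpha}t_{i;\beta}$ and $\epsilon=1/n_{\ell-1}$. We work with formal power series in $t$, reading $O(\cdot)$ coefficient by coefficient. Each coefficient of $e^{J_\mu Q_\mu}$ is a polynomial in $Q$, so conditional Gaussianity and (\ref{FLOW}) give
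\begin{equation}
\E e^{\sum_it_i\cdot z_i}=\E e^{J_\mu\Sigma_\mu}=e^{J_\rho K_\rho}\left[1+\epsilon S_\mu J_\mu+\frac\epsilon2V_{\mu\nu}J_\mu J_\nu+O(n^{-2})\right].
\end{equation}
The bracket is $1+O(n^{-1})$, and therefore the cumulant generating series is
\begin{equation}\tag{LOG}
\log\E e^{\sum_it_i\cdot z_i}=(K_\mu+\epsilon S_\mu)J_\mu+\frac\epsilon2V_{\mu\nu}J_\mu J_\nu+O(n^{-2})\,.
\end{equation}
It depends on $t$ only through $J$, so odd cumulants vanish and distinct neurons are uncorrelated. Its quadratic part is (\ref{KS}), its quartic part is (\ref{V}), and all higher coefficients are $O(n^{-2})$. This proves Theorem~\ref{main}.\hfill$\square$

\medskip

The quartic potential for the outputs in Ref.~\cite{Yaida} follows as well. Let $K=K^{(L)}$ be invertible, and let $\mathcal{F}$ be a polynomially bounded Borel function of the $n_L$ output neurons. Its average against $\prod_ip_Q(z_i)$ is tame at $K$. Then (\ref{FLOW}), (\ref{heat}), and the product rule give $\E\mathcal{F}=\av{\mathcal{F}\,(1-\epsilon\mathcal{H}_1)}_K+O(n^{-2})$, where
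\begin{align}
-\mathcal{H}_1&=\sum_i\left[\frac12S_\mu h^\mu(z_i)+\frac18V_{\mu\nu}h^{\mu\nu}(z_i)\right]+\frac18\sum_{i\ne j}V_{\mu\nu}h^\mu(z_i)h^\nu(z_j)\nonumber\\
&=\frac12\left[S_{\alpha\beta}-K^{\gamma\delta}\Big(V_{(\alpha\gamma)(\beta\delta)}+\frac{n_L}{2}V_{(\alpha\beta)(\gamma\delta)}\Big)\right]Z^{\alpha\beta}+\frac18V_{\mu\nu}Z^\mu Z^\nu+\text{const}
\end{align}
and $Z^{\alpha\beta}=\sum_iz_i^\alpha z_i^\beta$. Up to the normalizing constant, this is Equation~(D2) of Ref.~\cite{Yaida}.

\section{Intermission: three activations}\label{examples}

Take $C_b=0$ throughout. In each example the recursions can be read off from (\ref{chain}).

\subsection{Linear}
For $\sigma(u)=u$, $C_W=1$, and linearly independent inputs, $\Phi$ is the identity. Thus $K$ is constant, $S=0$, and, as in Ref.~\cite{Yaida},
\begin{equation}
\frac{V^{(\ell)}_{(\alpha\beta)(\gamma\delta)}}{n_{\ell-1}}=\big(K_{\alpha\gamma}K_{\beta\delta}+K_{\alpha\delta}K_{\beta\gamma}\big)\sum_{\ell'=1}^{\ell-1}\frac{1}{n_{\ell'}}\,.
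\end{equation}

\subsection{ReLU}
For $\sigma(u)=\max(u,0)$, $C_W=2$, and one nonzero input, $\Phi(Q)=Q$ and $\Gamma(Q)=5Q^2$. Theorem~\ref{main} gives the fourth cumulant of a neuron as $15K^2\sum_{\ell'=1}^{\ell-1}1/n_{\ell'}+O(n^{-2})$. As a check, $\E[\Sigma'^2\mid\Sigma]=(1+5/n_\ell)\Sigma^2$ gives the known exact value (see, e.g., Ref.~\cite{NO})
\begin{equation}
3\,\mathrm{Var}\,\Sigma^{(\ell)}=3K^2\left[\prod_{\ell'=1}^{\ell-1}\Big(1+\frac{5}{n_{\ell'}}\Big)-1\right].
\end{equation}
In particular the order of the error in (\ref{V}) cannot be improved.

\subsection{Step}
For $\sigma(u)=\mathbf{1}_{u>0}$, $C_W=2$, and one nonzero input, $\Phi(Q)=\Gamma(Q)=\mathbf{1}_{Q>0}$. From the second layer on, $K=V=1$ and $S=0$. Here $\Phi$ jumps at $Q=0$, a point that the random kernel hits with positive probability. Lemma~\ref{sandwich} absorbs this event without a separate estimate.

\section{Posterior means}\label{bayes}

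Since (\ref{FLOW}) accepts any tame function, it applies directly to inference. Split the inputs into a training set R and a test set E, and suppose that we observe the training outputs with independent Gaussian noise of variance $\eta>0$, obtaining $y_1,\ldots,y_{n_L}$. Put $\Lambda_Q=(Q_{\rm RR}+\eta I)^{-1}$. Given $\Sigma^{(L)}=Q$, the likelihood (up to a constant) and the posterior mean of the test outputs are
\begin{equation}
w(Q)=(\det\Lambda_Q)^{n_L/2}\,e^{-\frac12\sum_jy_j\cdot\Lambda_Qy_j}\,,\qquad m_i(Q)=Q_{\rm ER}\Lambda_Qy_i\,.
\end{equation}
Both are tame at $K=K^{(L)}$. With $\epsilon=1/n_{L-1}$, the posterior mean of the network is therefore
\begin{equation}
\frac{\E\big[(wm_i)(\Sigma^{(L)})\big]}{\E\big[w(\Sigma^{(L)})\big]}=m_i(K)+\D_Lm_i+\epsilon V_{\mu\nu}\,\partial_\mu m_i(K)\,\partial_\nu\log w(K)+O(n^{-2})\,.
\end{equation}
To evaluate it, write $\Lambda=\Lambda_K$, $\psi_i=\Lambda y_i$, and $U=\frac12\big(\sum_j\psi_j\psi_j^{\top}-n_L\Lambda\big)$. Then
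\begin{align*}
m_i(K+\Delta)-m_i(K)&=(\Delta_{\rm ER}-K_{\rm ER}\Lambda\Delta_{\rm RR})(I-\Lambda\Delta_{\rm RR})\psi_i+O(|\Delta|^3)\,,\\
\log w(K+\Delta)-\log w(K)&=\mathrm{tr}(U\Delta_{\rm RR})+O(|\Delta|^2)\,,
\end{align*}
so the posterior mean is $K_{\rm ER}\psi_i+\epsilon(A_{\rm ER}-K_{\rm ER}\Lambda A_{\rm RR})\psi_i+O(n^{-2})$, with
\begin{equation}
A_{\alpha\beta}=S_{\alpha\beta}+\sum_{\gamma,\delta\in{\rm R}}\left[V_{(\alpha\beta)(\gamma\delta)}U_{\gamma\delta}-V_{(\alpha\gamma)(\beta\delta)}\Lambda_{\gamma\delta}\right].
\end{equation}
Setting $\eta=0$ in these coefficients returns the prediction formula of Ref.~\cite{Yaida}. Our error constant in this application depends on $\eta$, and we claim no bound at $\eta=0$.

\section{Coda}\label{coda}

The finite-width recursions are the second-order chain rule for the kernel map $\Phi$, with sampling noise $\Gamma/n_\ell$ added at each layer. The vertex is the variance that this noise accumulates, and the self-energy is the bias it acquires from the curvature of $\Phi$. Making this picture rigorous took only the observation that an expansion valid for all polynomials bounds its own remainder.

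The price is that the degree of the dominating polynomial may grow quickly with the number of layers, so our constants say little about depth. It would be pleasant to find majorants that the flow nearly preserves, and with them an equally short account of networks whose depth grows with their width.

\appendix
\section{Fine print}\label{fine}

Some restriction on growth is needed, and excluding exponential growth is not enough. Take $\sigma(u)=e^{\sqrt{|u|}}$, $C_b=0$, $C_W=1$, and one input with $K^{(1)}=1$. All integrals in (\ref{R1})--(\ref{R3}) converge. However, $\Sigma^{(2)}\ge e^{2\sqrt{|\xi|}}/n_1$ with $\xi=z_1^{(1)}$, and $z_1^{(2)}=\sqrt{\Sigma^{(2)}}\,\xi'$ with $\xi'$ standard normal and independent of the first layer. Hence at every width
\begin{equation}
\E\big[(z^{(3)}_1)^2\big]=\E\exp\Big(2\big|z_1^{(2)}\big|^{1/2}\Big)\ge\mathbb{P}(|\xi'|\ge1)\;\E\exp\Big(2n_1^{-1/4}e^{\sqrt{|\xi|}/2}\Big)=\infty\,.
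\end{equation}
Once the Gaussian integrals converge, unbounded moments are the only obstruction.

\begin{theorem}
Let $\sigma$ be Borel, with all moments finite under every centered Gaussian law. Allow arbitrary core kernels, reading $K^{-1}$ as the Moore--Penrose pseudoinverse. Then the conclusions of Theorem~\ref{main} hold if and only if each moment of each preactivation $z^{(\ell)}_{1;\alpha}$, $\ell\le L$, is $O(1)$. This is always the case for polynomially bounded $\sigma$.
\end{theorem}

\begin{proof}
Necessity holds because moments are polynomials in cumulants. Since $\E z_{1;\alpha}^{2p}=(2p-1)!!\,\E(\Sigma_{\alpha\alpha})^p$ (no sum) and $|\Sigma|\le\mathrm{tr}\,\Sigma$, the condition is equivalent to each moment of each $|\Sigma^{(\ell)}|$ being $O(1)$. For polynomially bounded $\sigma$ this follows by induction from Jensen's inequality, which gives $\E|\Sigma'|^p\le\E\av{|\phi|^p}_\Sigma\le C(1+\E|\Sigma|^q)$ for some $q$. We prove sufficiency in three steps.

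\emph{Smoothness on the range.} Let $\Pi_\ell$ be the orthogonal projector onto the range of $K^{(\ell)}$, and let $\mathcal{E}_\ell$ be the space of symmetric matrices with $Q=\Pi_\ell Q\Pi_\ell$. Take a closed ball $B_\ell\subset\mathcal{E}_\ell$ about $K^{(\ell)}$, of radius $r_\ell>0$ so small that its members are kernels with the same range as $K^{(\ell)}$. Their Gaussian laws have positive densities on that range. Differentiate these densities in orthonormal coordinates there, as in Section~\ref{flow}. For any polynomial $f$ in the entries of $\phi$, we find that $Q\mapsto\av{f}_{\Pi_\ell Q\Pi_\ell}$ is smooth on a neighborhood of $B_\ell$ in the space of all symmetric matrices, and that it obeys (\ref{heat}) with the pseudoinverse. We extend $\Phi$ and $\Gamma$ from $B_\ell$ in this way. Choosing the radii downward from $\ell=L$, we also arrange that $|\Phi-K^{(\ell+1)}|\le r_{\ell+1}/2$ on $B_\ell$.

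\emph{Staying in the balls.} Condition on $\Sigma=Q\in B_\ell$. If $K'v=0$, the nonnegative function $v^\top\phi\,v$ has zero average under $\mathcal{N}(0,K)$. It therefore vanishes almost surely under the equivalent law $\mathcal{N}(0,Q)$, and so $\Sigma'v=0$. Applying this to a basis of $\ker K'$ gives $\Sigma'\in\mathcal{E}_{\ell+1}$ almost surely. Moreover, the conditional expectation of $|\Sigma'-\Phi(Q)|^8$ is $O(n^{-4})$ uniformly on $B_\ell$: on expanding this power of a centered i.i.d.\ mean, only tuples with at most four distinct indices survive. By Markov's inequality, $\Sigma'\notin B_{\ell+1}$ has conditional probability $O(n^{-4})$. As $\Sigma^{(1)}\in B_1$, we conclude that $\mathbb{P}(\Sigma^{(\ell)}\notin B_\ell)=O(n^{-4})$ for all $\ell$. By Cauchy--Schwarz and the moment condition, discarding the event $\Sigma\notin B_\ell$ changes the expectation of any polynomial in $\Sigma$ or $\Sigma'$ by $O(n^{-2})$.

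\emph{The induction.} Assume (\ref{FLOW}) for polynomials at layer $\ell$, which is trivial for $\ell=1$. Let $F$ be smooth near $B_\ell$, with cubic Taylor polynomial $T$ at $K$. Then $|F-T|\le C|Q-K|^4$ on $B_\ell$, and $\E|\Sigma-K|^4=O(n^{-2})$ by (\ref{FLOW}), so
\begin{equation}\label{local}
\E\big[F(\Sigma);\,\Sigma\in B_\ell\big]=\E T(\Sigma)+O(n^{-2})=F(K)+\D_\ell F+O(n^{-2})\,.
\end{equation}
Now apply Lemma~\ref{birthday} only on the event $\Sigma\in B_\ell$, where $\av{|\phi|^k}_\Sigma$ is bounded. This gives (\ref{step}) with all expectations restricted to that event, and the restriction changes its left side by $O(n^{-2})$. Equation~(\ref{local}) then yields (\ref{almost}), and (\ref{chain}) yields (\ref{FLOW}) for polynomials at layer $\ell+1$. The computation of cumulants in Section~\ref{flow} used nothing more.
\end{proof}

\end{document}
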